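# Choquet integral with learnt utility functions: how much of a ranking can be represented?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strict rankings of $m$ alternatives that respect Pareto dominance, and ask how many alternatives a Choquet integral can put in the right order when its capacity and its nondecreasing utility functions are both learnt. With two criteria, the worst-case answer is $\sqrt m$ up to a factor $O(\log^6 m)$, although every antichain is representable. With $n$ criteria, the same upper bound holds up to a factor depending on $n$, and at least $m^{c/\log\log(2+\min(m,n))}$ alternatives can always be kept, where $c>0$ is an absolute constant. We also show that the proportion of comparisons that can be guaranteed is exactly $1/n$, even on antichains when $n\ge3$.

## 1 Introduction

Bouyssou, Couceiro, Labreuche, Marichal and Mayag [1] argued that the utility functions of a Choquet integral should be learnt together with its capacity. Their positive result [1, Proposition 1] is that, with two criteria, any preference on a finite antichain is then representable. They also gave non-representable examples with 6 and 11 comparisons. Timonin later axiomatized the model under solvability assumptions [14] and discussed its learning [15]. Expressivity has also been studied through the VC dimension [9] and through experiments on random rankings [12].

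These works do not say how far a ranking can be from the model. We measure this by the size of its largest representable subset, as Houtman and Maks [8] did for consumer data. Let $f_n(m)$ be the least value of this size over the strict, Pareto-consistent rankings of $m$ alternatives on $n$ criteria, utility functions being nondecreasing. The Erdős–Szekeres argument [6, 13] gives $f_n(m)\ge m^{1/n}$, using a single criterion. We know of no other earlier estimate.

Our first question is whether the antichain result can be pushed further. It cannot, in two senses.

- With two criteria, we construct rankings whose representable subsets have $O(\sqrt m\log^6m)$ elements (Section 3). Hence $f_2(m)=m^{1/2+o(1)}$. In the worst case, learning everything gains at most logarithmic factors over ignoring one criterion.
- With $n\ge3$ criteria, there are consistent comparisons on an antichain of which no model satisfies a proportion above $1/n+\varepsilon$ (Section 4). A single criterion always achieves $1/n$.

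Our second question is whether the exponent $1/n$ remains correct for many criteria. It does not. We prove that, for an absolute constant $c>0$ and all $m,n\ge2$,
$$f_n(m)\ge m^{c/\log\log(2+\min(m,n))}$$
(Section 5). This includes a bound that does not depend on the number of criteria.

Several tools are borrowed. Section 3 combines metric entropy [11] with a form of chaining [3]. Its construction is related in spirit to the functions with only small monotone restrictions of Kahane and Katznelson [10]. Section 5 uses a leave-one-out argument as in [7], the low-crossing principle of [2], and a recursion on blocks of the kind used in [5].

## 2 Preliminaries

### 2.1 The Choquet integral model

Alternatives are points of $\mathbb R^n$, larger values being better. A *Choquet model* is a function
$$G(x)=C_\mu(u_1(x_1),\dots,u_n(x_n)),$$
where $\mu$ is a capacity on $\{1,\dots,n\}$ and each $u_i:\mathbb R\to\mathbb R$ is nondecreasing. If the permutation $\tau$ sorts the numbers $u_i(x_i)$ increasingly, then
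$$G(x)=\sum_{i=1}^n w_{\tau,i}\,u_i(x_i),\tag{1}$$
where $w_{\tau,\tau(j)}=\mu(\{\tau(j),\dots,\tau(n)\})-\mu(\{\tau(j+1),\dots,\tau(n)\})\ge0$. The function $G$ is nondecreasing. The *additive models* $\sum_iu_i(x_i)$ are special cases.

A *ranking* is a nonempty finite set $A\subset\mathbb R^n$ with a strict linear order $\succ$. It is *consistent* if $x\succ y$ implies $x_i>y_i$ for some $i$. This is the Pareto condition. A model $G$ *satisfies* the comparison $x\succ y$ if $G(x)>G(y)$. It *represents* $S\subseteq A$ if it satisfies all comparisons within $S$.

Let $\mathrm{ch}(A)$ and $\mathrm{ad}(A)$ be the largest sizes of a subset represented by a Choquet model and by an additive model. Thus $f_n(m)$ is the minimum of $\mathrm{ch}(A)$ over consistent rankings with $|A|=m$. It is nondecreasing in $m$. We write $\log$ for $\log_2$ and $\mathbf 1=(1,\dots,1)$.

### 2.2 Elementary bounds

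**Lemma 1** *Every consistent ranking satisfies $|A|^{1/n}\le \mathrm{ad}(A)\le\mathrm{ch}(A)\le n!\,\mathrm{ad}(A)$.*

**Proof:** Let $\ell_i(x)$ be the greatest length of a sequence ending at $x$ along which both the rank and criterion $i$ strictly increase. Such a sequence is represented by $x\mapsto x_i$, so $\ell_i(x)\le\mathrm{ad}(A)$. By consistency, $x\mapsto(\ell_1(x),\dots,\ell_n(x))$ is injective, which gives the first inequality. The second is clear. For the third, split a represented set according to the permutation $\tau$ in (1). ■

**Lemma 2** *For each $n$ there is $c_n$ such that, on any grid $Y^n$ with $|Y|\le L$ and $L\ge2$, the Choquet models induce at most $L^{c_nL}$ weak orders.*

**Proof:** Treat the numbers $u_i(a)$ and $v_{\tau,i}(a)=w_{\tau,i}u_i(a)$, for $a\in Y$, as $D\le(n!+1)nL$ independent variables. By (1), the weak order is determined by the signs of the linear forms
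$$u_i(a)-u_j(b)\quad\text{and}\quad\sum_iv_{\tau,i}(x_i)-\sum_iv_{\tau',i}(y_i).$$
There are $H\le(nL)^2+(n!L^n)^2$ of them. By the standard count of the faces of a hyperplane arrangement [4], $H$ linear forms on $\mathbb R^D$ have at most $(2H+1)^D$ sign vectors. ■

## 3 A nearly worst ranking with 2 criteria

A random order on an antichain is of no use here, by [1, Proposition 1]. Ranking a square grid by $x_1+x_2$ and shuffling each antidiagonal is not enough either: one of the models $x_1+x_2\pm\varepsilon x_1$ then represents $\Omega(m^{3/4})$ alternatives. We shall perturb the sum at every scale.

### 3.1 The construction

**Example 1** Fix an integer $h\ge2$ and put
$$\Lambda=\Big\{2h\sum_{s=1}^h\sigma_s(s+1)2^s:\ \sigma\in\{0,1\}^h\Big\},\qquad P=\Lambda^2 .$$
We call $\sigma_s$ the digit of index $s$. A *square of order $s$* is a subset of $P$ obtained by fixing, in both coordinates, the digits of index greater than $s$. It has $4^s$ points. Let $Q_s(p)$ be the square of order $s$ containing $p$.

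Give each square $Q$ of order $1,\dots,h$ a *shift* $\xi_Q\in[-h,h]$, and set
$$\varphi_s(p)=\sum_{t=s+1}^h2^t\xi_{Q_t(p)},\qquad\varphi=\varphi_0 .$$
To each $p\in P$ we attach an alternative and a score:
$$x(p)=p+\varphi(p)\mathbf 1,\qquad r(p)=p_1+p_2-\varphi(p).$$
The set $A=\{x(p):p\in P\}$ is ranked by score, ties being broken arbitrarily.

**Lemma 3** *For any shifts, $A$ is a consistent ranking of $4^h$ alternatives.*

**Proof:** Let $s$ be the largest index at which a digit of $p$ differs from the corresponding digit of $q$. Put $d=p-q$ and $\Delta=\varphi(p)-\varphi(q)$. Since $\sum_{t=1}^{s-1}(t+1)2^t=(s-1)2^s$, we have $\|d\|_\infty\ge2^{s+2}h$. Since $Q_t(p)=Q_t(q)$ for $t\ge s$, we have $|\Delta|<2^{s+1}h$. Thus $\|d\|_\infty>2|\Delta|$.

Suppose that $x(p)\ge x(q)$ and $r(p)\le r(q)$. Then $d_1,d_2\ge-\Delta$ and $d_1+d_2\le\Delta$. Hence $-\Delta\le d_i\le2\Delta$ for $i=1,2$, a contradiction. So $x(p)\ge x(q)$ implies $r(p)>r(q)$. This shows both that the alternatives are distinct and that the ranking is consistent. ■

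**Theorem 1** *The shifts can be chosen so that $\mathrm{ch}(A)=O(h^62^h)$. Consequently, for an absolute constant $C$ and all $m,n\ge2$,*
$$\sqrt m\le f_2(m)\le C\sqrt m\,\log^6m\qquad\text{and}\qquad f_n(m)\le C\,n!\sqrt m\,\log^6m .$$

The rest of this section is devoted to the proof. All implied constants in it are absolute.

### 3.2 From models to functions on $P$

Let $R=10h^22^h$. For any shifts, $p_1$, $p_2$, $p_1+p_2$ and $|r(p)|$ lie in $[0,R]$.

Consider a function $\Gamma=\psi\circ G$, where $G$ is a Choquet model and $\psi:\mathbb R\to[-R,R]$ is nondecreasing. For $p\in P$, the map
$$t\mapsto\Gamma(p+t\mathbf 1)+t-p_1-p_2\tag{2}$$
is strictly increasing, negative for $t<-R$, and nonnegative at $t=2R$. Let $\gamma(p)$ be the infimum of the $t\in[-R,2R]$ at which it is nonnegative. Let $\mathcal G$ be the set of all functions $\gamma:P\to\mathbb R$ obtained in this way. Note that $\mathcal G$ does not depend on the shifts.

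**Lemma 4** *(i) If $S\subseteq A$ is represented by a Choquet model, there is $\gamma\in\mathcal G$ with $\gamma(p)=\varphi(p)$ whenever $x(p)\in S$.*

*(ii) For $1\le s\le h$ there is $\mathcal G_s\subseteq\mathcal G$, with $\ln|\mathcal G_s|=O(h^42^{h-s})$, such that each member of $\mathcal G$ is within uniform distance $2^{s-1}/h$ of a member of $\mathcal G_s$.*

**Proof:** (i) Let $G$ represent $S$. On $S$, the score is a nondecreasing function of $G$. Extend this function to a nondecreasing $\psi:\mathbb R\to[-R,R]$. When $x(p)\in S$, the map (2) vanishes at $t=\varphi(p)$, so $\gamma(p)=\varphi(p)$.

(ii) Put $\eta=2^{s-1}/h$, $Y=\eta\mathbb Z\cap[-R,4R]$ and $L=6R/\eta=120h^32^{h-s}$. Then $|Y|\le L$. Call *pattern* of $\Gamma$ the restriction of $\lfloor\Gamma/\eta\rfloor$ to $Y^2$.

A pattern is a nondecreasing function of $G$, with values in a fixed set of at most $L$ integers. It is therefore determined by the weak order that $G$ induces on $Y^2$ and by the number of points taking each value. By Lemma 2, the number of patterns is at most
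$$L^{c_2L}(L^2+1)^L=\exp\big(O(h^42^{h-s})\big).$$

Let $\Gamma$ and $\Gamma'$ have the same pattern. Take $z\in[-R,3R]^2$ and round its coordinates up to get $z^+\in Y^2$. Then
$$\Gamma'(z+\eta\mathbf 1)\ge\Gamma'(z^+)\ge\Gamma(z^+)-\eta\ge\Gamma(z)-\eta .$$
So if (2) is nonnegative for $\Gamma$ at some $t\in[-R,2R]$, it is nonnegative for $\Gamma'$ at $t+\eta$. Hence $\gamma'\le\gamma+\eta$, and by symmetry $|\gamma-\gamma'|\le\eta$. It suffices to keep one function for each pattern. ■

### 3.3 Choice of the shifts

We must make $\varphi$ agree with each $\gamma\in\mathcal G$ at few points. The coarse shifts are too few for a union bound over all models, so we choose the shifts one order at a time, using $\mathcal G_s$ at order $s$. There are $h$ orders, so losing a constant factor at each would cost a power of $m$. The self-decomposability of the Laplace distribution avoids this loss.

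Let $Z$ be $0$ with probability $1/4$, and otherwise have density $\frac12e^{-|z|}$. Since
$$\int_{\mathbb R} e^{-|z|}e^{-2|t-z|}\,dz=\tfrac13\big(4e^{-|t|}-2e^{-2|t|}\big),$$
we have $\mathbb E[2e^{-2|t-Z|}]=e^{-|t|}$ for all $t$. Let $\xi$ be $Z$ conditioned on $|Z|\le h$. This event has probability at least $1-e^{-h}\ge(1+1/h)^{-1}$, so
$$\mathbb E\big[2e^{-2|t-\xi|}\big]\le(1+1/h)\,e^{-|t|}.\tag{3}$$

**Proof of Theorem 1:** For $0\le s\le h$ define
$$\Phi_s(\gamma)=2^{-s}\sum_{p\in P}\exp\Big(-\frac{|\gamma(p)-\varphi_s(p)|}{2^s}\Big),\qquad M_s=\sup_{\gamma\in\mathcal G}\Phi_s(\gamma).$$
These quantities depend only on the shifts of order greater than $s$. Clearly $M_h\le2^h$, and Lemma 4(i) gives $\mathrm{ch}(A)\le M_0$.

Let $s\ge1$ and suppose that the shifts of order greater than $s$ are fixed. Draw those of order $s$ as independent copies of $\xi$. Fix $\gamma\in\mathcal G_s$ and put $t_p=(\gamma(p)-\varphi_s(p))/2^s$. Then
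$$\Phi_{s-1}(\gamma)=\sum_QX_Q,\qquad X_Q=2^{-s}\sum_{p\in Q}2e^{-2|t_p-\xi_Q|},$$
where $Q$ runs over the squares of order $s$. The variables $X_Q$ are independent and lie in $[0,2^{s+1}]$. By (3), their expectations sum to at most $(1+1/h)M_s$.

Put $\theta=1/(h2^{s+1})$. As $e^y\le1+(1+1/h)y$ for $0\le y\le1/h$, we obtain
$$\mathbb E\exp\big(\theta\,\Phi_{s-1}(\gamma)\big)\le\exp\big(\theta(1+1/h)^2M_s\big).$$
By Markov's inequality, the bound
$$\Phi_{s-1}(\gamma)\le(1+1/h)^2M_s+\theta^{-1}\ln(2|\mathcal G_s|)\tag{4}$$
fails with probability at most $1/(2|\mathcal G_s|)$. We may therefore fix the shifts of order $s$ so that (4) holds for all $\gamma\in\mathcal G_s$. By Lemma 4(ii), the last term of (4) is $O(h^52^h)$.

Moving $\gamma$ by at most $2^{s-1}/h$ multiplies $\Phi_{s-1}(\gamma)$ by at most $e^{1/h}$. Hence
$$M_{s-1}\le e^{3/h}\big(M_s+O(h^52^h)\big).$$
After $h$ steps we get $M_0\le e^3\big(2^h+O(h^62^h)\big)$, which is the first claim.

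The upper bound on $f_2(m)$ follows by taking the least $h\ge2$ with $4^h\ge m$. The lower bound is in Lemma 1. For $n>2$, append constant criteria. This does not change $\mathrm{ad}(A)$, and Lemma 1 applies. ■

The upper bound for two criteria used only monotonicity and Lemma 2. It thus holds for any class of nondecreasing functions on $\mathbb R^2$ that induces $L^{O(L)}$ weak orders on every $L\times L$ grid.

## 4 A counter-example on an antichain with 3 or more criteria

We now count comparisons. Given any set of comparisons from a consistent ranking, one of the models $x\mapsto x_i$ satisfies a proportion at least $1/n$ of them. Learning the capacity and the utility functions guarantees no more.

**Proposition 1** *Let $n\ge2$ and $\varepsilon>0$. There are a consistent ranking $A$ and a nonempty set of its comparisons of which no Choquet model satisfies a proportion greater than $1/n+\varepsilon$. If $n\ge3$, then $A$ can be an antichain.*

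**Proof:** Let $L$ be large. For $n=2$, put $I=\{0,\dots,L-1\}^2$. For $n\ge3$, let $I$ be the set of $c\in\{0,\dots,L-1\}^n$ with $\sum_ic_i=L-1$. In both cases $|I|\ge L^2/2$. With $e_i$ the $i$th unit vector, set
$$x(c,i)=2c+e_i,\qquad y(c,i)=2c+\mathbf 1-e_i .$$
For each $c\in I$, draw $i(c)\in\{1,\dots,n\}$ uniformly and independently, and require $x(c,i(c))\succ y(c,i(c))$. Rank these pairs among themselves by the lexicographic order of $c$.

If $c_j>c'_j$, both alternatives attached to $c$ exceed both alternatives attached to $c'$ on criterion $j$. The two alternatives of a pair are incomparable. Hence the ranking is consistent, and it is an antichain when $n\ge3$.

For $i\ne j$ we have $y(c,i)\ge x(c,j)$. So, given $c$ and a nondecreasing $G$, the inequality $G(x(c,i))>G(y(c,i))$ holds for at most one $i$. By Hoeffding's inequality, a fixed $G$ satisfies more than $(1/n+\varepsilon)|I|$ of the required comparisons with probability at most $e^{-\varepsilon^2L^2}$. By Lemma 2, only $(2L)^{2c_nL}$ weak orders on $\{0,\dots,2L-1\}^n$ need to be considered. A union bound concludes the proof. ■

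## 5 Representable subsets with many criteria

All the models built in this section are additive. For real $m>0$, let $a(m)$ be the minimum of $\mathrm{ad}(A)$ over consistent rankings with at least $m$ alternatives, on any number of criteria.

### 5.1 Cuts and blocks

A *criterion cut* of $A$ is a set $\{x\in A:x_i\ge t\}$, and a *rank cut* is a set $\{x\in A:x\succeq z\}$. The *atoms* of a family of cuts are the classes of points that belong to the same members of the family. We identify a cut with its indicator function. A nonnegative combination of criterion cuts is an additive model.

A family of criterion cuts *explains* a nonempty set $B\subseteq A$ if, whenever $y\succ x$ in $B$, some member contains $y$ and omits $x$. We use two observations.

**(E)** If a family explains $B$, some nonnegative combination of its members represents $a(|B|)$ points of $B$. Indeed, its members can be taken as new criteria, for which $B$ is consistent.

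**(G)** Let $B_1\prec\dots\prec B_\ell$ be blocks of alternatives, each ranked entirely below the next. Let the additive model $V_0$ be constant on each block and strictly increasing from block to block. Let $S_j\subseteq B_j$ be represented by an additive model $V_j$ that is constant on each of the other blocks. Then $\lambda V_0+V_1+\dots+V_\ell$ represents $\bigcup_jS_j$ for large $\lambda$.

**Lemma 5** *Suppose that the points of $T\subseteq A$ lie in distinct atoms of a family of $t$ cuts. Then a nonnegative combination of the criterion cuts of the family represents at least $\sqrt{|T|/(t+1)}$ points of $T$. In particular, $t$ cuts have at most $(t+1)\,\mathrm{ad}(A)^2$ atoms.*

**Proof:** Let $g$ be the sum of the criterion cuts and $\rho$ the sum of the rank cuts. The function $g-\rho$ takes at most $t+1$ values, so it is constant on some $T'\subseteq T$ with $|T'|\ge|T|/(t+1)$. On $T'$, the function $g$ is nondecreasing along the ranking.

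Two points of $T'$ in the same criterion cuts have the same value of $\rho$. As rank cuts are nested, they lie in the same atom and are equal. Hence some combination $H$ of the criterion cuts, with coefficients in $[-1,1]$, is injective on $T'$. By the Erdős–Szekeres theorem [6], $H$ is strictly monotone along the ranking on at least $\sqrt{|T'|}$ points. One of $g+H$ and $g-H$ represents these points, and both have nonnegative coefficients. ■

### 5.2 A bound independent of the number of criteria

If $\mathrm{ad}(A)$ is small, Lemma 5 says that there are few atoms, so a new cut typically splits few of them. This lets us find many blocks that do not interfere with each other.

**Lemma 6** *If $A$ is consistent, $m=|A|$ and $k=\mathrm{ad}(A)$, then $k\ge a\big(\sqrt m/(400k^3)\big)^2$.*

**Proof:** Put $m'=\sqrt m/(400k^3)$. We may assume $m'>1$, since otherwise $a(m')=1$.

*Step 1: each point needs few cuts.* For $y\in A$, choose an inclusion-minimal family $\mathcal U(y)$ of criterion cuts containing $y$ such that each $x\prec y$ is omitted by one of them. It exists by consistency. By minimality, each $U\in\mathcal U(y)$ omits a point $x_U$ that lies in all the other members. A combination with weights $w_U\ge0$ takes at $x_U$ the value $\sum_{U'}w_{U'}-w_U$, so it can order the points $x_U$ arbitrarily. Hence $|\mathcal U(y)|\le k$.

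*Step 2: a partition that is rarely split.* Let $q=\lceil\sqrt m\rceil\le2\sqrt m$. With fewer than $q$ rank cuts, divide the ranking into intervals of at most $q$ points. Draw $y_1,y_2,\dots$ uniformly and independently from $A$. Let $\mathcal T_r$ consist of these rank cuts and the members of $\mathcal U(y_1),\dots,\mathcal U(y_r)$.

By Lemma 5, $\mathcal T_r$ has at most $3qk^3$ atoms for $r\le2q$. So there is $r\in[q,2q)$ for which passing from $\mathcal T_r$ to $\mathcal T_{r+1}$ adds at most $3k^3$ atoms in expectation. Fix this $r$, and write $[x]$ for the atom of the random family $\mathcal T_r$ that contains $x$.

Say that $y$ *disturbs* $x$ if some member of $\mathcal U(y)$ is nonconstant on $[x]$. Each split atom adds at least one atom, and atoms have at most $q$ points. For further independent uniform points $x,y$, we thus have
$$\Pr(y\text{ disturbs }x)\le3k^3q/m\le6k^3/\sqrt m.\tag{5}$$

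*Step 3: most pairs are explained.* Call $(x,y)$ *bad* if $x$ and $y$ lie in the same interval, or if $y\succ x$ and no criterion cut of $\mathcal T_r$ contains $y$ and omits $x$. The first event has probability at most $2/\sqrt m$.

For the second, fix $x$ and put $y_{r+1}=y$. Call an index $j\le r+1$ *exposed* if $y_j\succ x$ and no member of any $\mathcal U(y_i)$, with $i\le r+1$ and $i\ne j$, contains $y_j$ and omits $x$. For each exposed $j$, choose $U_j\in\mathcal U(y_j)$ omitting $x$. It contains $y_j$, and it omits $y_i$ for every other exposed $i$. The exposed points are therefore distinct, and nonnegative combinations of the $U_j$ order them arbitrarily. So at most $k$ indices are exposed. By symmetry, $r+1$ is exposed with probability at most $k/(r+1)$. Hence
$$\Pr((x,y)\text{ is bad})\le3k/\sqrt m.\tag{6}$$

*Step 4: the blocks.* Draw $\ell=\lfloor4m'\rfloor$ further independent uniform points $x^1,\dots,x^\ell$. Let $E_j$ be the set of points that disturb no $x^i$ with $i\ne j$, and put $B_j=[x^j]\cap E_j$. Call $j$ *good* if $x^j$ forms no bad pair, in either order, with any $x^i$, $i\ne j$, and if
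$$|B_j|\ge b:=m/(12qk^3).$$
Note that $b\ge m'$.

By (6), a bad pair involves $x^j$ with probability at most $0.06$. By (5), $\Pr(x^j\notin E_j)\le0.06$. Given $\mathcal T_r$ and the other $x^i$, at most $3qk^3b=m/4$ points $x\in E_j$ satisfy $|[x]\cap E_j|<b$. Thus $j$ is good with probability greater than $1/2$. Fix an outcome with at least $\ell/2\ge m'$ good indices.

The good blocks lie in distinct intervals of the ranking. The criterion cuts of $\mathcal T_r$ explain the set of good points $x^j$ and are constant on each block. By (E), they yield a model $V_0$ that orders $a(m')$ good blocks correctly. For each of these blocks, the family $\bigcup_{y\in B_j}\mathcal U(y)$ explains $B_j$, and its members are constant on each other block. By (E), it yields a model $V_j$ representing $a(m')$ points of $B_j$. Now (G) gives $k\ge a(m')^2$. ■

**Theorem 2** *Put $\beta(m)=1+24\lceil\log\log m\rceil$. For every $n$ and every integer $m\ge2$,*
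$$f_n(m)\ge a(m)\ge m^{1/\beta(m)}.$$

**Proof:** We show by induction on $j$ that $a(m)\ge m^{1/(1+24j)}$ for all real $0<m\le2^{2^j}$. It suffices to treat integers $m\ge2$. Any two alternatives are represented by a single criterion, which settles $j=0$.

Let $A$ be consistent, with $2\le|A|=m\le2^{2^{j+1}}$, and put $k=\mathrm{ad}(A)$. Since $k\ge2$, we have $400k^3\le k^{12}$. Lemma 6 and the induction hypothesis give
$$k\ge(m/k^{24})^{1/(1+24j)},$$
that is, $k^{1+24(j+1)}\ge m$. ■

### 5.3 The case of a fixed number of criteria

For fixed $n$, the exponent need not decrease with $m$.

**Theorem 3** *Let $D=n+2$, $K_0=64D^4$ and $\alpha=1/(4\beta(K_0))$. Every consistent ranking $A$ of $m$ alternatives on $n$ criteria satisfies $\mathrm{ad}(A)\ge m^\alpha$. In particular, $f_n(m)\ge m^\alpha$.*

**Proof:** We use induction on $m$. By Theorem 2 we may assume $m\ge K_0$. Treat the position in the ranking as an extra coordinate $x_0$.

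*Classes and cells.* For $0\le i\le n$, let $F_i^-(x)$ and $F_i^+(x)$ be the proportions of $y\in A$ with $y_i<x_i$ and with $y_i\le x_i$. For a positive integer $K$, the *$K$-classes* of coordinate $i$ are the level sets of the pair
$$\big(\lfloor KF_i^-\rfloor,\lfloor KF_i^+\rfloor\big).$$
Both entries are nondecreasing in $x_i$, so the classes are intervals, delimited by at most $2K$ cuts.

Call a class *wide* if coordinate $i$ is not constant on it. If $x_i<y_i$, then $F_i^+(x)\le F_i^-(y)$. So the two entries coincide on a wide class, which therefore has fewer than $m/K$ points.

The *$K$-cell* of $x$ is the intersection of its $n+1$ classes. If $K'$ divides $K$, the $K$-cells refine the $K'$-cells.

*Choice of the blocks.* Put $K_j=K_0^{2^j}$. Let $j(x)$ be the least $j$ such that the $K_j$-cell of $x$ has at least $m/K_j^2$ points. For some $j$, the set $T=\{x:j(x)=j\}$ has at least $2^{-j-1}m$ points. Fix this $j$ and write $K=K_j$.

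Repeatedly select a point $x$ of $T$, and delete from $T$ the point $x$, its wide $K$-classes and, if $j\ge1$, its $K_{j-1}$-cell. This last cell contains $x$ and has fewer than $m/K$ points. If $j=0$, we have $1\le m/K$. In both cases a step deletes at most $Dm/K$ points, so the set $X$ of selected points satisfies
$$|X|\ge K/(2^{j+1}D).$$

Take as blocks the $K$-cells of the points of $X$. Each has at least $m/K^2$ points. On each coordinate, two blocks either lie in different classes or share one single value. Only the first case can occur for coordinate $0$, so the blocks are separated in the ranking. Moreover, any additive model on a block can be made constant on each other block: keep each utility function constant below, and constant above, the range of values taken in the block.

*Ordering the blocks.* We claim that some additive model, constant on each block, orders at least $K^{2\alpha}$ blocks correctly.

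- If $j=0$, the criterion cuts delimiting the $K$-classes explain $X$, and $|X|\ge\sqrt{K_0}$. By (E) and Theorem 2, a nonnegative combination of them orders at least $K_0^{1/(2\beta(K_0))}=K^{2\alpha}$ blocks.
- If $j\ge1$, the points of $X$ lie in distinct $K_{j-1}$-cells. These are the atoms of fewer than $2D\sqrt K$ cuts, all constant on each block. Since $K^{1/4}=(8D^2)^{2^{j-1}}\ge2^{j+2}D^2$, the number of blocks ordered by Lemma 5 is at least
$$\big(\sqrt K/(2^{j+2}D^2)\big)^{1/2}\ge K^{1/8}\ge K^{2\alpha}.$$

There are at least two blocks, so the induction hypothesis applies to each. By (G),
$$\mathrm{ad}(A)\ge K^{2\alpha}(m/K^2)^\alpha=m^\alpha.\qquad■$$

Theorems 2 and 3 together give the lower bound stated in the introduction. We have not optimized the constants, and this bound improves on $m^{1/n}$ only for large $n$.

## 6 Conclusion

With two criteria and nondecreasing utility functions, the chain-or-antichain bound $\sqrt m$ that follows from [1, Proposition 1] is optimal up to logarithmic factors. With $n\ge3$ criteria, that proposition fails as badly as consistency permits: even on an antichain, only a proportion $1/n$ of the comparisons can be guaranteed. On the other hand, for large $n$, learnt utility functions always represent far more than $m^{1/n}$ alternatives.

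We have not determined the exponent of $f_n(m)$ for $n\ge3$. It lies between $\max\{1/n,\ c/\log\log(n+2)\}$ and $1/2$. It remains open whether it is bounded below by an absolute positive constant, and whether it equals $1/2$ for every $n\ge2$.
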